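# Single-instance regret in multi-group mean estimation: sharp exponents and a sphere-packing constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst adaptively divides $T$ samples among $G$ groups to minimize the $p$-norm of the variances of the group mean estimates. Aznag, Cummings and Elmachtoub (2023) give regret lower bounds of order $T^{-2}$ for finite $p$ and $T^{-3/2}$ for $p=\infty$, using hard instances that change with $T$. We determine what one fixed instance can force.

For finite $p$, every policy has a Gaussian instance on which its regret is $\tilde\Omega(T^{-2-2/(G-1)})$ at all horizons. If the policy does not know the horizon and $G\ge3$, the bound rises to $\tilde\Omega(T^{-2-1/(G-2)})$. We construct policies that attain these rates infinitely often on every sub-Gaussian instance with positive variances. The bounds match up to constants for $G\ge3$, and up to logarithms for $G=2$.

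For Gaussian instances, we also determine how often a policy can beat the usual rate by a large constant factor. As that factor grows, the largest lower density of such horizons attainable on almost every instance has an exact leading constant. It is an explicit multiple of the sphere-packing density in dimension $G-1$. We prove analogues of all these results for $p=\infty$.

## 1 Introduction

A survey or an experiment often has to estimate the means of several groups from one budget. Noisier groups need more samples, but the noise levels must be learned while sampling. Aznag, Cummings and Elmachtoub [1] measure an allocation by the $p$-norm of the vector $(\sigma_g^2/n_g)_g$. Their algorithm, Variance-UCB, has regret $\tilde O(T^{-2})$ for finite $p$ and $\tilde O(T^{-3/2})$ for $p=\infty$.

Their lower bounds (Theorems 2 and 4 of [1]) are worded in a strong way: each policy has one instance on which the bound holds at every horizon. The proofs, however, perturb a variance by about $T^{-1/2}$, so the instance depends on $T$. An analyst faces one population, which does not change with the budget. This raises two questions. How much regret can a fixed population force at all horizons? And at what fraction of horizons does it force the usual rate?

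### 1.1 Summary of contributions

**A lower bound at all horizons (Theorem 1).** Every policy has one Gaussian instance on which its regret is at least a constant times the rate in Table 1, for all $T\ge2$.

**Matching policies (Theorem 2).** For $G\ge3$, each rate in Table 1 is attained infinitely often by a single policy on every sub-Gaussian instance with positive variances. For $G=2$ this holds up to logarithmic factors. The policies also keep the $\tilde O$ rates of Variance-UCB.

Within this class of instances, the single-instance reading of the lower bounds in [1] is therefore false by a polynomial factor. The worst-case rates at a given horizon are unaffected. Unlike those rates, the single-instance exponent depends on $G$. For $G\ge4$ it also depends on whether the horizon is known.

| | All policies, $G\ge2$ | Anytime policies, $G\ge3$ |
|---|---|---|
| $p<\infty$ | $T^{-2}\ln T\cdot(T\ln T)^{-2/(G-1)}$ | $T^{-2}\ln T\cdot(T\ln T)^{-1/(G-2)}$ |
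| $p=\infty$ | $T^{-3/2}\sqrt{\ln T}\cdot(T\ln T)^{-1/(G-1)}$ | $T^{-3/2}\sqrt{\ln T}\cdot(T\ln T)^{-1/(2G-4)}$ |

*Table 1: The regret that one instance can force at every horizon.*

**The frequency of small regret (Theorem 3).** For finite $p$ and Gaussian instances, consider the horizons at which the normalized regret is at most $\varepsilon/T$. As $\varepsilon\to0$, the best lower density of these horizons is
$$(1+o(1))\,\Delta_{G-1}\left(\frac{(p+1)\,\varepsilon}{2p^2\ln(1/\varepsilon)}\right)^{(G-1)/2},$$
where $\Delta_d$ is the sphere-packing density of $\mathbb R^d$. Among instances whose optimal proportions are bounded away from zero, no policy exceeds this density except on a null set. An anytime policy, tuned to $\varepsilon$, attains it on all of them.

### 1.2 Related work

The case $p=\infty$ goes back to Antos, Grover and Szepesvári [4] and Carpentier et al. [5]. The upper bounds of [1] were sharpened in [2]. More recently, [3] proved local minimax lower bounds for $p=\infty$ over general hypothesis classes, and Pandey and Kumar [6] gave nearly matching bounds in terms of the smallest variance. A local minimax bound still allows the hard instance to move with $T$. We know of no earlier sharp bound in this model for one instance at all horizons. Antos and Lugosi [7] drew the distinction between moving and fixed hard instances in learning theory.

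Our constructions use superefficiency. Rounding an estimate to a preassigned point is Hodges' idea, and Le Cam [8] showed that persistent superefficiency is confined to null sets. The closest precursor of our separation arguments is Vovk [9], who uses a testing inequality to show that parameters with small error must cluster. The constrained risk inequality of Brown and Low [10] is in the same spirit.

We borrow two further devices. The measure induction in Appendix A.3 adapts the method of Peres and Schlag [11] from Diophantine approximation. Tracking with forced exploration comes from [4, 12]. Our contributions are the sharp rates, the gap between known and unknown horizons, and the sphere-packing constant.

## 2 Active learning framework

Fix $G\ge2$ and $p\in[1,\infty]$, and set
$$d=G-1,\qquad (q,k)=\begin{cases}\left(\frac p{p+1},\,2\right)&p<\infty,\\ (1,\,1)&p=\infty.\end{cases}$$
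An instance $\mathcal D$ consists of distributions $\mathcal D_1,\dots,\mathcal D_G$ with variances $\sigma_g^2$.

**Assumption 1.** Each $\mathcal D_g$ is sub-Gaussian and has $\sigma_g>0$. No bounds on these parameters are known to the policy.

At each step the analyst selects a group and observes an independent sample from it. A *policy* $\pi$ specifies a measurable, possibly randomized, selection rule for each horizon $T$. It is *anytime* if the rule does not depend on $T$. Let $n_t$ be the vector of sample counts after $t$ steps. As in [1],
$$\mathrm{Regret}_{p,T}(\pi,\mathcal D)=\mathbb E\left\|\left(\sigma_g^2/n_{g,T}\right)_g\right\|_p-R^*_{p,T},$$
where $R^*_{p,T}$ is the minimum of the norm over real allocations that sum to $T$. By Lemma 1 of [1], the optimal proportions and the optimal value are
$$\lambda_g=\frac{\sigma_g^{2q}}{\Sigma_p},\qquad R^*_{p,T}=\frac{\Sigma_p^{1/q}}{T},\qquad\text{where }\Sigma_p=\sum_g\sigma_g^{2q}.$$

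Let $\mathcal K$ be the probability simplex in $\mathbb R^G$, and let $\mathcal K_\eta=\{x\in\mathcal K:\min_gx_g\ge\eta\}$. The *normalized regret* is
$$r_T:=\frac{\mathrm{Regret}_{p,T}}{R^*_{p,T}}=\mathbb E\,L(\lambda,n_T/T),\qquad L(\lambda,x):=\Big(\sum_g\lambda_g(\lambda_g/x_g)^p\Big)^{1/p}-1.$$
For $p=\infty$, $L(\lambda,x)=\max_g\lambda_g/x_g-1$. The rates of [1] correspond to $r_T\approx T^{-k/2}$.

We write $|\cdot|$ for the Euclidean norm and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Squares and square roots of vectors are taken coordinatewise. Cubes and volumes in $\mathcal K$ refer to the first $d$ coordinates. Constants may always depend on $p$ and $G$.

## 3 Regret bounds on a single instance

### 3.1 Bounds at all horizons

For $T\ge2$, define
$$w_T=\sqrt{\frac{\ln T}{T}},\qquad \psi_T=w_T\,(T\ln T)^{-a}.$$
We treat two settings. The *general setting* allows all policies and has $a=1/d$. The *anytime setting* allows only anytime policies, requires $G\ge3$, and has $a=1/(2d-2)$. The entries of Table 1 equal $\psi_T^k/T$.

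**Theorem 1.** *In either setting there is $c=c(p,G)>0$ with the following property. Every policy $\pi$ has an instance $\mathcal D_\pi$ of centered Gaussians, with variances in $[1/2,2]$, such that*
$$\mathrm{Regret}_{p,T}(\pi,\mathcal D_\pi)\ge c\,\psi_T^k/T\qquad\text{for all }T\ge2.$$

The next theorem shows that, for $G\ge3$, this bound cannot be multiplied by any factor tending to infinity.

**Theorem 2.** *Let $G\ge3$. In either setting there is a policy $\pi$, depending only on $p$ and $G$, such that every $\mathcal D$ satisfying Assumption 1 has*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_{p,T}(\pi,\mathcal D)}{\psi_T^k/T}<\infty\qquad\text{and}\qquad\mathrm{Regret}_{p,T}(\pi,\mathcal D)=\tilde O(T^{-1-k/2}).$$
*For $G=2$, an anytime policy has the same properties with $\psi_T$ replaced by $\psi_T\ln T$, where $a=1$.*

### 3.2 The frequency of small regret

For $\varepsilon\in(0,1)$, let
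$$\mathrm{dens}_\varepsilon(\pi,\mathcal D)=\liminf_{N\to\infty}\frac1N\,\#\{T\le N:r_T\le\varepsilon T^{-k/2}\},$$
and define
$$\beta(\varepsilon,\lambda)=\begin{cases}\Delta_d\left(\dfrac{(p+1)\varepsilon}{2p^2\ln(1/\varepsilon)}\right)^{d/2}&p<\infty,\\[3mm] \dfrac{\Delta_d}{d!\,\omega_d\sqrt{\lambda_1\cdots\lambda_G}}\left(\dfrac{\varepsilon^2}{4\ln(1/\varepsilon)}\right)^{d/2}&p=\infty.\end{cases}$$

**Theorem 3.** *For each $\eta\in(0,1/G)$ there is $\varepsilon_0=\varepsilon_0(p,G,\eta)>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *Fix any policy $\pi$, any group means, and any value of $\Sigma_p$. For almost every $\lambda\in\mathcal K_\eta$, the corresponding Gaussian instance has $\mathrm{dens}_\varepsilon(\pi,\mathcal D)\le(1+\eta)\beta(\varepsilon,\lambda)$.*
2. *There is an anytime policy $\pi$, depending on $p,G,\eta,\varepsilon$, such that every Gaussian instance with $\lambda\in\mathcal K_\eta$ has $\mathrm{dens}_\varepsilon(\pi,\mathcal D)\ge(1-\eta)\beta(\varepsilon,\lambda)$. Its regret is $\tilde O(T^{-1-k/2})$ under Assumption 1.*

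Part 1 recovers the rates of [1] on fixed instances. On almost every such Gaussian instance, the regret exceeds $\varepsilon\Sigma_p^{1/q}T^{-1-k/2}$ on a set of horizons of upper density at least $1-(1+\eta)\beta$.

## 4 Proof overview

At one horizon, the values of $\lambda$ that a policy matches to accuracy $\psi$ form clusters of diameter $O(\psi)$. When $\psi$ is polynomially smaller than $T^{-1/2}$, these clusters are $\Omega(w_T)$ apart. They thus fill a fraction $O((\psi/w_T)^d)$ of the simplex.

Between horizons $N$ and $2N$, a general policy can choose $N$ unrelated sets of clusters. An anytime policy effectively has only $O(1/\psi)$ choices, because its proportions move slowly. The rate $\psi_T$ is the one at which these choices together fill a fraction of order $1/\ln N$. At that rate, the horizons between $N$ and a fixed power of $N$ can just cover the simplex.

For Theorem 3, we find the size and separation of the clusters to first order. In the coordinates $\sqrt\lambda$, the Fisher information under the optimal allocation is a multiple of the round metric on the sphere. Counting clusters is then a sphere-packing problem.

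## 5 Conclusion

A policy can beat the rates of [1] polynomially, at infinitely many horizons, on every instance satisfying Assumption 1. Theorems 1 and 2 determine by how much, and Theorem 3 determines how often large constant gains can occur on Gaussian instances. The good horizons depend on the unknown instance, so our policies mark the limits of lower bounds and are not meant as replacements for Variance-UCB. For $G=2$, a gap of $(\ln T)^k$ remains between Theorems 1 and 2.

## A Proof of Theorem 1

### A.1 Properties of $L$

The map $x\mapsto\sqrt x$ sends $\mathcal K$ into the unit sphere $\mathbb S^d$. By "area" we mean surface measure on $\mathbb S^d$.

**Lemma 1.** *Fix $\eta>0$.*

1. *$L(\lambda,\cdot)$ is convex, and $L(\lambda,x)\ge(|\lambda-x|/2)^k$.*
2. *On $\mathcal K_\eta\times\mathcal K_\eta$, $L$ is Lipschitz and $L(\lambda,x)\le C_\eta|\lambda-x|^k$.*
3. *As $r\to0$, uniformly in $\lambda\in\mathcal K_\eta$, each of the sets $\{\sqrt x:L(\lambda,x)\le r\}$ and $\{\sqrt x:L(x,\lambda)\le r\}$ has area $(1+o(1))\,\nu(\lambda)r^{d/k}$. Here $\nu(\lambda)=\omega_d(2p+2)^{-d/2}$ for finite $p$, and $\nu(\lambda)=(2^dd!\sqrt{\lambda_1\cdots\lambda_G})^{-1}$ for $p=\infty$.*

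*Proof.* The function $L+1$ is a weighted $p$-norm of the positive convex functions $\lambda_g/x_g$, so it is convex in $x$.

Let $p$ be finite. By monotonicity of power means, $L\ge\sum_g(\lambda_g-x_g)^2/x_g\ge|\lambda-x|^2$. A Taylor expansion on $\mathcal K_\eta\times\mathcal K_\eta$ gives
$$L(\lambda,x)=\frac{p+1}2\sum_g\frac{(x_g-\lambda_g)^2}{\lambda_g}+O(|x-\lambda|^3)=2(p+1)\,|\sqrt x-\sqrt\lambda|^2+O(|x-\lambda|^3).\tag{1}$$
Parts 2 and 3 follow.

Let $p=\infty$. Summing $(\lambda_g-x_g)_+\le Lx_g$ over $g$ proves part 1, and part 2 is immediate. For small $r$, the two sets in part 3 are the images of $(\lambda+r\mathcal K)/(1+r)$ and $(1+r)\lambda-r\mathcal K$. Each of these has volume $(1+o(1))r^d/d!$. The area element of $x\mapsto\sqrt x$ is $2^{-d}(x_1\cdots x_G)^{-1/2}dx_1\cdots dx_d$, which gives $\nu$. ∎

### A.2 Instances with small error

For $\lambda\in\mathcal K$, consider centered Gaussians with variances $(G\lambda_g)^{1/q}$. Their optimal proportions are $\lambda$, and $\Sigma_p=G$. Fix a closed cube $Q_0$ around the uniform vector on which all variances lie in $[1/2,2]$.

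Fix a policy, and set $e_T(\lambda)=\mathbb E_\lambda|n_T/T-\lambda|$. Lemma 1 and Jensen's inequality give
$$\mathrm{Regret}_{p,T}\ge(e_T(\lambda)/2)^k/T.\tag{2}$$
No constant in this appendix depends on the policy.

**Lemma 2.** *There are $c,C>0$ with the following property. Let $T\ge2$ and $\rho\le3\psi_T$. If $\lambda,\lambda'\in Q_0$ satisfy $e_T(\lambda),e_T(\lambda')\le\rho$, then $|\lambda-\lambda'|\le C\rho$ or $|\lambda-\lambda'|\ge cw_T$.*

*Proof.* Let $\delta=|\lambda-\lambda'|$, and let $P,P'$ be the laws of the history under the two instances. The chain rule gives $\mathrm{KL}(P\|P')\le C_1T\delta^2$. By the triangle inequality and the Bretagnolle–Huber inequality,
$$2\rho\ge\delta\int\min(dP,dP')\ge\frac\delta2e^{-C_1T\delta^2}.$$
Choose $T_0$ so that $12\psi_T\sqrt T\le T^{-a/2}$ for $T>T_0$. If $T\le T_0$ or $\delta\le T^{-1/2}$, the exponential is bounded below, so $\delta\le C\rho$. Otherwise $e^{-C_1T\delta^2}\le T^{-a/2}$, so $\delta\ge cw_T$. ∎

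Let $\kappa>0$ be a small constant. For $j\ge1$ and $N=2^j$, define
$$\rho_j=\kappa\psi_N,\qquad B_j=\{\lambda\in Q_0:e_T(\lambda)\le\rho_j\text{ for some }T\in[N,2N)\}.$$
Let $F_j$ be the union of the closed dyadic subcubes of $Q_0$ that have side length in $(\rho_j/2,\rho_j]$ and meet $B_j$. Then $B_j$ lies in the interior of $F_j$ relative to $Q_0$.

**Lemma 3.** *Let $Q$ be $Q_0$, or a dyadic subcube of side at least $w_{2^j}$. For all small $\kappa$, we have $\mathrm{vol}(F_j\cap Q)\le(C\kappa/j)\,\mathrm{vol}(Q)$, with $C$ independent of $\kappa$ and $j$.*

*Proof.* We choose $H$ checkpoints in $[N,2N)$ so that each $\lambda\in B_j$ has $e_{T'}(\lambda)\le3\rho_j$ at some checkpoint $T'$.

In the general setting, take all $H=N$ horizons. In the anytime setting, take the horizons $N+i\lceil\rho_jN\rceil$, so that $H\le2/\rho_j$. Each $T\in[N,2N)$ then has a checkpoint $T'$ with $0\le T-T'\le\rho_jN$. On every sample path,
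$$|n_T/T-n_{T'}/T'|\le2(T-T')/T\le2\rho_j,$$
as required.

Fix a checkpoint $T'$. Consider the points with $e_{T'}\le3\rho_j$ that lie within $O(\rho_j)$ of $Q$. A maximal $cw_{T'}$-separated subset has $O(\mathrm{vol}(Q)/w_N^d)$ elements. By Lemma 2, balls of radius $O(\rho_j)$ around these elements cover all the points. Therefore
$$\mathrm{vol}(F_j\cap Q)\le CH(\rho_j/w_N)^d\,\mathrm{vol}(Q).$$
In the general setting, $H(\rho_j/w_N)^d=\kappa^d/\ln N$. In the anytime setting, $\psi_N^{d-1}=w_N^d/\ln N$, so the same quantity is at most $2\kappa^{d-1}/\ln N$, with $d\ge2$. ∎

### A.3 Putting everything together

Since $\psi_T\asymp\psi_N$ for $T\in[N,2N)$, inequality (2) reduces Theorem 1 to finding a point of $Q_0$ outside every $B_j$. The bounds of Lemma 3 are not summable over $j$, so we group the scales.

Let $M=\lceil\kappa^{-1/2}\rceil$. For $m\ge0$, set
$$F^{(m)}=\bigcup_{M^m\le j<M^{m+1}}F_j,\qquad V_m=Q_0\setminus\bigcup_{l\le m}F^{(l)},$$
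and put $V_{-1}=V_{-2}=Q_0$. Choose $\kappa$ so small that $C\kappa(1+\ln M)\le1/4$ and $M/4-2\ge\log_2(2/\kappa)$.

We have $w_N\le N^{-1/4}$ and $\psi_N\ge N^{-2}$. Hence, whenever $j'\ge Mj$,
$$w_{2^{j'}}\le2^{-Mj/4}\le\rho_j/2.$$
Up to a null set, $V_{m-2}$ is therefore a disjoint union of cubes to which Lemma 3 applies for every index $j'\ge M^m$. Summing over the indices in $F^{(m)}$ gives $\mathrm{vol}(F^{(m)}\cap V_{m-2})\le\frac14\mathrm{vol}(V_{m-2})$. Thus
$$\mathrm{vol}(V_m)\ge\mathrm{vol}(V_{m-1})-\tfrac14\mathrm{vol}(V_{m-2}).$$
By induction, $\mathrm{vol}(V_m)\ge\frac12\mathrm{vol}(V_{m-1})>0$.

The closures of the sets $V_m$ are nested, nonempty and compact, so they have a common point. This point lies in no $B_j$, because $B_j$ is in the relative interior of $F_j$. ∎

## B Proof of Theorem 2

### B.1 Tracking policies

Fix deterministic times $t_j\uparrow\infty$ with $t_{j+1}\le2t_j$, the first of which is at least $2G$. We call $(t_j,t_{j+1}]$ a *block*. A *tracking policy* samples the groups in turn until the first block begins. It then proceeds as follows.

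1. At time $t_j$, compute the plug-in estimate $\hat\lambda_j$ from the sample variances. Use the uniform vector if they all vanish.
2. Choose targets $x_t\in\mathcal K$ for the times in the block, with $|x_t-\hat\lambda_j|\le C_0\ln t_j/\sqrt{t_j}$ for a fixed constant $C_0$.
3. At time $t$, if $\min_gn_{g,t-1}<\sqrt t$, sample a least-sampled group. We call this a *forced* step. Otherwise sample a group that maximizes $tx_{g,t}-n_{g,t-1}$.

**Lemma 4.** *Fix the blocks, the constant $C_0$, and an instance satisfying Assumption 1. There is a constant $C_*$ such that, for all large $T$, the following hold for every tracking policy on an event $\mathcal A_T$ of probability at least $1-T^{-10}$.*

1. *$|n_t/t-\lambda|\le C_*\ln T/\sqrt T$ for $t\in[T/4,T]$, and $|\hat\lambda_j-\lambda|\le C_*w_T$ for $t_j\in[T/16,T]$.*
2. *Suppose $t_j+T^{2/3}\le T\le t_{j+1}$, and $tx_t$ is coordinatewise nondecreasing on $(t_j,T]$. Then $\|n_T-Tx_T\|_\infty\le d(1-1/G)$.*

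*Proof.* Draw each group's samples in advance. Let $\mathcal A_T$ be the event that, for all $g$ and all $m\in[T^{1/5},T]$, the sample variance of the first $m$ observations of group $g$ is within $C_1\sqrt{\ln T/m}$ of $\sigma_g^2$. For a suitable $C_1$, Bernstein's inequality and a union bound give the stated probability.

For large $t$, we have $\min_gn_{g,t}\ge\sqrt t/2$. Indeed, an unforced step in $(t/2,t]$ implies this directly. If all those steps are forced, the minimum is at least $\lfloor t/(2G)\rfloor$.

The quantities $ix_{g,i}-n_{g,i-1}$ sum to one over $g$, so the largest is at least $1/G$. Considering the last time that group $g$ is sampled, we obtain for $s<t$
$$n_{g,t}\le\max\Big\{n_{g,s},\ \sqrt t+1,\ \max_{s<i\le t}ix_{g,i}+1-\tfrac1G\Big\}.\tag{3}$$

Work on $\mathcal A_T$. Forced sampling gives $\hat\lambda_j=\lambda+o(1)$ for $t_j\in[\sqrt T/2,T]$, and hence $x_i=\lambda+o(1)$ for $i\in(\sqrt T,T]$. Apply (3) with $s=\lfloor\sqrt T\rfloor$. Since the counts sum to $t$, this gives $n_t/t=\lambda+o(1)$ on $[T/16,T]$.

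All counts in that range are therefore of order $T$, which proves the bound on $\hat\lambda_j$. It follows that $x_i=\lambda+O(\ln T/\sqrt T)$ on $(T/8,T]$. Applying (3) again with $s=\lfloor T/8\rfloor$ completes part 1.

For part 2, part 1 gives
$$Tx_{g,T}-n_{g,t_j}=(T-t_j)\lambda_g+O(\sqrt T\ln T)>0.$$
Inequality (3) with $s=t_j$ now yields $n_{g,T}\le Tx_{g,T}+1-1/G$ for every $g$. The coordinates of $n_T-Tx_T$ sum to zero, so the claim follows. ∎

Every group is sampled at least once, so $L(\lambda,n_T/T)\le T$. The event $\mathcal A_T^c$ thus contributes at most $T^{-9}$ to $r_T$. By Lemmas 1 and 4, tracking policies have regret $\tilde O(T^{-1-k/2})$. This remains true if a different tracking policy is used at each horizon, with the same blocks and the same $C_0$.

### B.2 The counter-examples for $G\ge3$

**Schedule.** Take $t_j=2^j$ for $j\ge G$. A *stage* consists of $3^d$ consecutive blocks, labelled by $z\in\{0,1,2\}^d$. A *round* that starts at time $N$ consists of $m=\lceil a3^{-d}\ln N\rceil$ consecutive stages, labelled $i=0,\dots,m-1$. For large $N$, the round ends before time $N^{1+a}$.

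Round number $l$ has a parameter $A$, equal to one plus the exponent of $2$ in $l$. Each positive integer thus recurs with bounded gaps, and $A=O(\ln\ln N)$. Within a round, define the stripes
$$W_i=\left\{x:x_1\in s\left[\tfrac im,\tfrac{i+1}m\right]+s\mathbb Z\right\},\qquad s=N^{-(1+a)/2}.$$
Together they cover $\mathcal K$.

**Choice of a cube.** In stage $i$, let $h=Aw_\tau$, where $\tau$ is the starting time of the stage. In its block $(t,2t]$ with label $z$, consider the cubes
$$h\,(z+3v+[0,1]^d),\qquad v\in\mathbb Z^d.$$
Select the cube $Q$ that is nearest to the current estimate in the supremum norm of $\mathbb R^d$. If $Q$ is not in the interior of $\mathcal K$, or misses $W_i$, use the estimate itself as the target. Otherwise choose the targets as follows.

**Targets in the general setting.** Fix a list of $t/2$ points of $Q$ that minimizes the largest distance from a point of $Q\cap W_i$ to the list. For a horizon $T\in(3t/2,2t]$, use point number $T-3t/2$ as a constant target in this block. In all earlier blocks, and for horizons in the first half of a block, use the estimate as the target.

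**Targets in the anytime setting.** Let $\mu=\min_{x\in Q}\min_{g\le G}x_g$. Consider the paths in $Q$ of length at most $\mu/4$, measured in the supremum norm of $\mathbb R^G$. Fix one that minimizes the largest distance from a point of $Q\cap W_i$ to the path; a minimizer exists by compactness. The target waits at the start of the path until time $3t/2$. It then traverses the path at constant speed, finishing at time $2t$.

Each step moves the target by at most $\mu/(2t)$. Within the block, therefore,
$$(t'+1)x_{g,t'+1}-t'x_{g,t'}\ge\mu-2t\cdot\frac{\mu}{2t}=0.$$

In both settings the targets lie within $O(h)$ of the estimate, so these are tracking policies. They also satisfy the monotonicity condition of Lemma 4.

**Analysis.** Fix an instance and an integer $A>C_*$, and consider a late round with this parameter. Some stripe $W_i$ contains $\lambda$. In stage $i$, some block $(t,2t]$ has a cube $Q$ that contains $\lambda$. The other cubes of this block are at distance at least $2h$ from $Q$. For every $T$ in the block, the estimate is at distance less than $h$ from $\lambda$ on $\mathcal A_T$. On that event, the policy selects $Q$.

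Let $\rho=B\psi_t$, where $B$ is a large constant. Since $N\le t\le N^{1+a}$, late rounds have
$$h\ge s,\qquad\rho\le s/m,\qquad m\asymp\ln t.$$
The set $Q\cap W_i$ consists of $O(h/s)$ boxes. Each has one side at most $s/m$, and its other sides equal $h$. So $Q\cap W_i$ has a $\rho$-net of grid points of size $O(h^d/(m\rho^d))$.

Visiting these grid points row by row gives a path of length $O(h^d/(m\rho^{d-1}))$. Moving between consecutive boxes costs $O(h)$ each time, which fits within this bound because $d\ge2$.

In the general setting, the size of the net is $O(A^dB^{-d}t)$. In the anytime setting, the length of the path is $O(A^dB^{1-d})$, while $\mu\ge\min_g\lambda_g/2$. For large $B$, the net or the path is therefore admissible. The minimizing list or path must then pass within $\rho$ of $\lambda$.

Since $a\le1/2$, we have $\psi_t\ge1/t$. Hence there is a nonrandom horizon $T\in(3t/2,2t]$ with $|x_T-\lambda|=O(\psi_T)$ on $\mathcal A_T$. Lemma 4 gives $|n_T/T-\lambda|=O(\psi_T)$ on that event, and Lemma 1 gives $r_T=O(\psi_T^k)$. Infinitely many rounds have parameter $A$, which proves the theorem for $G\ge3$. ∎

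### B.3 The case of two groups

Use the anytime construction with one stage per round and no stripes. The path is the interval $Q$, traversed once. Use the estimate as the target if $Q$ is not in the interior of $\mathcal K$ or if $h>\mu/4$.

Fix $A>C_*$ and a late stage with this parameter. As before, it has a block $(t,2t]$ in which the selected interval contains $\lambda_1$ on $\mathcal A_T$. The target moves at speed $2h/t$. There is thus a nonrandom window of at least $1/(20h)$ consecutive horizons $T\in(3t/2,2t]$ with $|x_{1,T}-\lambda_1|\le1/(8t)$.

In this window $|Tx_{1,T}-T\lambda_1|\le1/4$, and Lemma 4 gives $|n_{1,T}-Tx_{1,T}|\le1/2$. So if $T\lambda_1$ is at distance less than $1/4$ from an integer, $n_{1,T}$ equals that integer on $\mathcal A_T$.

If $\lambda_1$ is rational, every late window contains a $T$ with $T\lambda_1\in\mathbb Z$. At that horizon, $r_T\le T^{-9}$.

If $\lambda_1$ is irrational, Dirichlet's theorem gives infinitely many reduced fractions $b'/b$ with $|\lambda_1-b'/b|\le b^{-2}$. The multiples of $b'$ run through all residues modulo $b$. Hence any $b$ consecutive integers include a $T$ with $\mathrm{dist}(T\lambda_1,\mathbb Z)\le2/b$.

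Stages with parameter $A$ recur with bounded gaps. For large $b$, one of them therefore has $b\le1/(20h)\le C_Ab$. Its window contains a horizon at which, on $\mathcal A_T$,
$$|n_{1,T}/T-\lambda_1|\le\frac2{bT}=O(w_T/T)=O(\psi_T\ln T).$$
Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

We use the following special case of the best-packing asymptotics of Borodachov, Hardin and Saff [13]. Let $U$ be $\mathbb S^d$ or a closed spherical cap. As $b\to0$, the largest number of points of $U$ with pairwise distances at least $2b$ is
$$(1+o(1))\,\frac{\Delta_d\,\mathrm{area}(U)}{\omega_db^d}.\tag{4}$$

Write $\ell=\ln(1/\varepsilon)$ and $u=\sqrt\lambda$. In the notation of Lemma 1,
$$\beta(\varepsilon,\lambda)=\frac{\Delta_d\,\nu(\lambda)\,\varepsilon^{d/k}}{\omega_d\,q^d\,\ell^{d/2}}.\tag{5}$$
Fix $\theta\in(0,1/2)$ with $(1-\theta)^{-3d}\le1+\eta$ and $(1-2\theta)^d(1+\theta)^{-d}\ge1-\eta$. "Small $\varepsilon$" will mean below a threshold that depends only on $p,G,\eta$. Limits in $T$ are taken with $\varepsilon$ fixed.

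### C.1 Upper bound on the density

Fix the policy, the means and $\Sigma_p$, so that $\sigma_g^2=(\Sigma_pu_g^2)^{1/q}$. Define
$$\mathcal B_T=\{\sqrt\lambda:\lambda\in\mathcal K_\eta,\ r_T(\lambda)\le\varepsilon T^{-k/2}\}.$$
For $u\in\mathcal B_T$ and a nearby point $u'\in\mathbb S^d$, put $\zeta=\sqrt{2T}(u'-u)/q$. Let $\Lambda(u')$ be the log-likelihood ratio of the history under $u'$ against $u$.

**Lemma 5.** *Fix $V<\infty$. Under the instance $u$, uniformly in $u\in\mathcal B_T$,*
$$\sup_{|\zeta|\le V}\left|\Lambda(u')-\langle\zeta,Z_T\rangle+\tfrac12|\zeta|^2\right|\to0\quad\text{in probability},$$
*where $Z_T$ converges in distribution to $\mathcal N(0,I_G)$.*

*Proof.* Let $\xi_{g,i}$ be the standardized observations of group $g$, and let $S_g(m)=\sum_{i\le m}(\xi_{g,i}^2-1)$. The change in log-variance from $u$ to $u'$ is
$$h_g=\frac2q\ln\frac{u'_g}{u_g}=\zeta_g\sqrt{\frac2{T\lambda_g}}+O(1/T).$$
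The selection probabilities cancel in the likelihood ratio, so
$$\Lambda(u')=\frac12\sum_g\left[(1-e^{-h_g})S_g(n_{g,T})-n_{g,T}(h_g-1+e^{-h_g})\right].$$
Since $u\in\mathcal B_T$, Lemma 1 gives $n_T/T-\lambda\to0$ in probability, uniformly. By Kolmogorov's maximal inequality, $S_g(n_{g,T})=S_g(\lfloor T\lambda_g\rfloor)+o_P(\sqrt T)$. Set $Z_{T,g}=S_g(\lfloor T\lambda_g\rfloor)/\sqrt{2T\lambda_g}$. The claim follows by expanding the exponentials and applying the central limit theorem. ∎

Take $V=2(1-\theta)\sqrt{2\ell}$. The *cluster* of $u\in\mathcal B_T$ is the set of $u'\in\mathcal B_T$ with $|\zeta|\le V$. Write $\lambda'=u'^2$.

**Clusters have small diameter.** For $u'$ in the cluster and every $x$, Lemma 1 gives $L(\lambda,x)+L(\lambda',x)\ge c|\zeta|^kT^{-k/2}$, where $c=c(p,G,\eta)$. Integrate against the minimum of the two laws. By Lemma 5, this measure has mass
$$\mathbb E_u\min(1,e^\Lambda)=2\Phi(-|\zeta|/2)+o(1),$$
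where $\Phi$ is the standard normal distribution function. For large $T$, we obtain
$$c\,|\zeta|^k\,\Phi(-|\zeta|/2)\le2\varepsilon.$$
As $\varepsilon\to0$, $\Phi(-V/2)=\varepsilon^{(1-\theta)^2+o(1)}$. So for small $\varepsilon$ the inequality excludes $1\le|\zeta|\le V$. It then forces $|\zeta|\le C\varepsilon^{1/k}$.

**One allocation serves a whole cluster.** Let $\Omega$ be the event that $e^{\Lambda(u')}\ge1-\theta$ whenever $|\zeta|\le C\varepsilon^{1/k}$. By Lemma 5, $\mathbb P_u(\Omega)\ge1-\theta$ for small $\varepsilon$ and large $T$. Put $\bar x=\mathbb E_u[n_T/T\mid\Omega]$. For each $u'$ in the cluster, convexity gives
$$\varepsilon T^{-k/2}\ge\mathbb E_u\left[e^{\Lambda(u')}L(\lambda',n_T/T)\right]\ge(1-\theta)^2L(\lambda',\bar x).$$
Taking $u'=u$ shows that $\bar x=\lambda+o(1)$. By Lemma 1, the cluster therefore has area at most
$$(1+o(1))(1-\theta)^{-2d}\,\nu(\lambda)\,\varepsilon^{d/k}\,T^{-d/2}.\tag{6}$$

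**Counting clusters.** Let $U$ be a closed cap inside $\{\sqrt\lambda:\lambda\in\mathcal K_\eta\}$, and let $b=(1-\theta)q\sqrt{\ell/T}$. Distance $2b$ corresponds to $|\zeta|=V$. So the clusters of a maximal $2b$-separated subset of $\mathcal B_T\cap U$ cover $\mathcal B_T\cap U$. Combining (4), (5) and (6),
$$\limsup_{T\to\infty}\mathrm{area}(\mathcal B_T\cap U)\le(1+\eta)\,\mathrm{area}(U)\max_{u\in U}\beta(\varepsilon,u^2).$$
By Fatou's lemma, the integral of $\mathrm{dens}_\varepsilon$ over $U$ obeys the same bound. The Lebesgue differentiation theorem and the continuity of $\beta$ give part 1. ∎

### C.2 A policy that attains the density

**The policy.** Take $t_j=j^4$ for $j\ge6G$, and let $b_j=(1+\theta)q\sqrt{\ell/t_j}$. Let $\mathcal C_j$ be a $2b_j$-separated subset of $\mathbb S^d$ of maximum size, with an orientation to be chosen below.

At time $t_j$, let $\hat y_j$ be a point of $\mathcal C_j$ nearest to $\hat u_j=\sqrt{\hat\lambda_j}$. Track the constant target $\hat y_j^2$ throughout the block. By maximality, $|\hat y_j-\hat u_j|\le2b_j$. This is therefore an anytime tracking policy, and its regret is $\tilde O(T^{-1-k/2})$.

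Call block $j$ *favorable* for $\lambda$ if $\mathcal C_j$ contains a point $y\ge0$ with
$$L(\lambda,y^2)\le(1-\theta)\varepsilon t_j^{-k/2}.\tag{7}$$

**Lemma 6.** *For small $\varepsilon$, the orientations can be chosen so that, for every $\lambda\in\mathcal K_\eta$, the union of the favorable blocks has lower density at least $(1-\eta)\beta(\varepsilon,\lambda)$.*

*Proof.* Rotate the sets $\mathcal C_j$ independently according to Haar measure. Let $I_j(\lambda)$ indicate that $\mathcal C_j$ meets
$$\{\sqrt x:L(\lambda,x)\le(1-2\theta)\varepsilon t_j^{-k/2}\}.$$
This set has diameter $O(\varepsilon^{1/k}t_j^{-1/2})$, which is less than $2b_j$ for small $\varepsilon$. It thus contains at most one point of $\mathcal C_j$, and $\mathbb EI_j(\lambda)$ equals $\#\mathcal C_j$ times its relative area. By Lemma 1, (4) and (5), uniformly on $\mathcal K_\eta$,
$$\mathbb EI_j(\lambda)\to(1-2\theta)^{d/k}(1+\theta)^{-d}\beta(\varepsilon,\lambda)\ge(1-\eta)\beta(\varepsilon,\lambda).$$

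Consider the sum $\sum_{j\le J}I_j(\lambda)(t_{j+1}-t_j)/t_{J+1}$, whose weights are $O(1/J)$. By Hoeffding's inequality, it deviates from its mean by more than $J^{-1/4}$ with probability at most $2e^{-c\sqrt J}$. Take a union bound over a $J^{-5}$-net of $\mathcal K_\eta$, which has $O(J^{5d})$ points. By the Borel–Cantelli lemma, some realization of the rotations has no such deviation at any net point for all large $J$. Fix this realization.

Moving from a net point to $\lambda$ changes $L$ by $O(J^{-5})$. For large $J$, this is less than $\theta\varepsilon t_j^{-k/2}$ for all $j\le J$. So every block counted at the nearest net point is favorable for $\lambda$. The lemma follows, since $\beta$ is continuous and $t_{J+1}/t_J\to1$. ∎

### C.3 Putting everything together

Fix a Gaussian instance with $\lambda\in\mathcal K_\eta$. Let $T\to\infty$ through favorable blocks $j$, subject to $T-t_j\ge T^{2/3}$. Blocks have length of order $T^{3/4}$, so this restriction removes a set of horizons of density zero. By Lemma 6, it suffices to show that eventually $r_T\le\varepsilon T^{-k/2}$.

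Let $Z_j=\sqrt{2t_j}(\hat u_j-u)/q$. Lemma 4 gives $n_{t_j}/t_j\to\lambda$ in probability. As in Lemma 5, Kolmogorov's inequality lets us replace the random sample sizes by $\lfloor t_j\lambda_g\rfloor$. The variables $\sqrt{t_j\lambda_g/2}\,\ln(\hat\sigma_g^2/\sigma_g^2)$ then converge jointly to independent standard normals. Since $\hat u_j$ is the unit vector proportional to $(\hat\sigma_g^q)_g$, the delta method shows that $Z_j$ converges in distribution to a standard Gaussian $Z$ on $u^\perp$.

On $\mathcal A_T$, the counts are of order $t_j$ and the sample variances are close to the true ones. Doob's maximal inequalities therefore give $\mathbb E[|Z_j|^4;\mathcal A_T]=O(1)$.

Let $y$ satisfy (7), so that $|y-u|\le C\varepsilon^{1/k}t_j^{-1/2}$. On $\mathcal A_T$, Lemma 4 gives $n_T/T=\hat y_j^2+O(1/T)$. We distinguish two cases.

- **$\hat y_j=y$.** Then $L(\lambda,n_T/T)\le((1-\theta)\varepsilon+o(1))T^{-k/2}$. This follows from (1) for finite $p$, and from the Lipschitz property for $p=\infty$.
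- **$\hat y_j\ne y$.** Then $|\hat u_j-y|\ge b_j$. For small $\varepsilon$, this implies $|Z_j|\ge(1+\theta/2)\sqrt{2\ell}$ and $|y-u|\le|\hat u_j-u|$. Hence $|\hat y_j-u|\le2|\hat u_j-u|+|y-u|\le3|\hat u_j-u|$, and so $L(\lambda,n_T/T)\le C|Z_j|^kT^{-k/2}$.

Here $C$ depends only on $p,G,\eta$. Combining the two cases with the fourth-moment bound,
$$\limsup T^{k/2}r_T\le(1-\theta)\varepsilon+C\,\mathbb E\left[|Z|^k;\ |Z|\ge(1+\theta/2)\sqrt{2\ell}\right].$$
The last term is $\varepsilon^{(1+\theta/2)^2+o(1)}$ as $\varepsilon\to0$, so it is less than $\theta\varepsilon$ for small $\varepsilon$. This proves part 2. ∎
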